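# A Two-Round Approximation of the Koopman Operator: Optimal Sampling for Extended Dynamic Mode Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Dynamic Mode Decomposition (EDMD) converges to a Galerkin approximation of the Koopman operator, but the amount of data this takes depends on the dictionary and can be arbitrarily large. We remove this dependence by simulating in two rounds, using the first to place the initial conditions of the second. For every dictionary of $K$ square integrable observables, a weighted EDMD matrix built from $M$ snapshot pairs lies within $O(\sqrt{K\log(K/\delta)/M})$ of the Galerkin matrix in operator norm, with probability $1-\delta$. The system may be deterministic or Markov. Only second moments are assumed, and the method needs no prior information about the dynamics. Two families of measure preserving maps show that the result is sharp. No method improves the rate, however many rounds it uses, and every method that fixes its initial conditions in advance needs of order $K^2/\varepsilon^2$ pairs to reach accuracy $\varepsilon$.

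## 1. Introduction

When a dynamical system is studied through simulation, running the simulator is often the dominant cost. The Koopman operator, which advances functions of the state, allows the results to be assembled into a linear model. The EDMD method of Williams, Kevrekidis and Rowley [1] does this by least squares. It takes a dictionary of $K$ observables and $M$ pairs $(x_m,y_m)$, where $y_m$ is the state one step after $x_m$, and returns a $K\times K$ matrix.

The main theorem of [1] states that if the $x_m$ are drawn from a measure $\rho$, this matrix converges almost surely to the Galerkin matrix of the Koopman operator in $L^2(\rho)$. The Monte Carlo rate $M^{-1/2}$ is indicated there, but its constant is not examined. That constant determines how large a dictionary a given budget can support. We measure the error in *operator norm*, which controls the predictions of all observables in the span of the dictionary at once, as well as the pseudospectrum.

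Several refinements of this theorem are available. Convergence was studied further in [2, 3], and finite data bounds were given in [4, 5]. Philipp et al. [6] prove Frobenius norm bounds under a fourth moment condition, with exponential tails for bounded dictionaries. Llamazares-Elias et al. [7] prove operator norm bounds for bounded dictionaries. Most recently, Fassler et al. [8] prove a Frobenius norm bound in terms of fourth moments of the dictionary and the residual. It requires $M\gtrsim\kappa\log(K/\delta)$, where $\kappa=\sup_x\sum_k|\psi_k(x)|^2$ for an orthonormal dictionary. This quantity equals $K$ for Fourier modes and $K^2$ for Legendre polynomials on an interval. It is infinite for the Hermite dictionaries recommended in [1].

For approximating a single function, the remedy is to change the sampling measure. Christoffel sampling replaces $\kappa$ by $K$ [9], the remaining logarithm can be removed [10], and the approach extends to operator learning [11]. Applied to each column of the Galerkin matrix, however, it gives accuracy $\varepsilon$ only after about $K^2/\varepsilon^2$ simulations. The dynamics may carry an unremarkable region to one where the dictionary is large, and this cannot be seen from the dictionary alone.

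In this paper, we determine how many snapshot pairs the Galerkin approximation requires. Our main result (Theorem 1) is that a two-round version of weighted EDMD needs $O(K\log(K/\delta)/\varepsilon^2)$ pairs for *every* dictionary. Together with the lower bounds in Theorem 3, this gives Table 1. To our knowledge, neither the near-linear bound for general dictionaries nor the gap between one and two rounds was known.

| Choice of initial conditions | Pairs necessary and sufficient |
|---|---|
| Independent draws from $\rho$ | no finite number suffices |
| Any design fixed in advance | $\Theta\big((K^2+K\log(1/\delta))/\varepsilon^2\big)$ |
| Two rounds | $\Theta\big(K\log(K/\delta)/\varepsilon^2\big)$ |
| Any number of rounds | $\Theta\big(K\log(K/\delta)/\varepsilon^2\big)$ |

**Table 1.** The cost of operator norm error $\varepsilon\le 1/16$ with failure probability $\delta\le1/20$. It is the worst case over measures $\rho$, dictionaries of size $K\ge2$, and systems with $L\le1$ (Sec. 2.1). Every system that preserves $\rho$ has $L=1$.

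Several ingredients come from earlier work. Adaptive placement of simulations is established practice for Markov state models [12]. Heinrich [13] showed that a pilot estimate of variances can improve randomized mean computation by a polynomial factor, and our one-round lower bound hides a block of high variance as his does. Our design uses matrix multiplicative weights [14, 15], which have also been applied in robust mean estimation [16]. The damping of large terms is in the spirit of Minsker's estimator for heavy tailed matrices [17]. The new step is to use the multiplicative weights iterate as a *sampling density*, which makes the matrix variance of the estimator linear in $K$.

Sec. 2 presents the algorithm and proves its convergence rate. Sec. 3 treats nearly invariant and growing dictionaries. Sec. 4 proves the lower bounds, and Sec. 5 concludes. The standard inequalities we use are stated in Appendix A.

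## 2. Two-Round EDMD and the Koopman Operator

We fix notation in Sec. 2.1, describe the algorithm in Sec. 2.2, and analyze it in Sec. 2.3. Sec. 2.4 compares it with methods that use a single round.

### 2.1. The Koopman Operator and its Galerkin Matrix

Let $(\mathcal M,\rho)$ be a probability space. Given $x\in\mathcal M$, a simulator returns $y=F(x;\omega)$, with an independent $\omega$ for each call. A deterministic system is one in which $F$ does not depend on $\omega$. The Koopman operator is $(\mathcal K\phi)(x)=\mathbb E\,\phi(F(x;\omega))$. For a measure $\nu$ on $\mathcal M$, we write $\mathbb E_\nu$ for the expectation over a pair $(x,y)$ with $x\sim\nu$.

The dictionary $\mathcal D=\{\psi_1,\dots,\psi_K\}$ consists of measurable functions on $\mathcal M$ that are linearly independent in $L^2(\rho)$. We orthonormalize it, which requires no simulation. Write $\Psi=[\psi_1\ \cdots\ \psi_K]$, and set
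$$u=\Psi(x)^*,\qquad v=\Psi(y)^*.$$
Our only assumption on the dynamics is that $\mathbb E_\rho|v|^2<\infty$. For a deterministic system, this says that each $\mathcal K\psi_k$ lies in $L^2(\rho)$. The Galerkin matrix is
$$\mathbf K_{\mathcal D}=\mathbb E_\rho[uv^*]=\big(\langle\psi_i,\mathcal K\psi_j\rangle_\rho\big)_{i,j}.$$
Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, and $\preceq$ the semidefinite order. By orthonormality, $\|\cdot\|$ is the $L^2(\rho)$ operator norm on the span of $\mathcal D$.

For a matrix $B\in\mathbb C^{K\times K}$, regarded as a guess for $\mathbf K_{\mathcal D}$, define the residual $r_B=v-B^*u$ and
$$\sigma(B)^2=\big\|\mathbb E_\rho[r_Br_B^*]\big\|=\max_{|a|=1}\mathbb E_\rho|\Psi(y)a-\Psi(x)Ba|^2 .$$
Two values are of particular interest:
$$L=\sigma(0),\qquad \sigma=\sigma(\mathbf K_{\mathcal D}).$$
If $\rho$ is invariant, then $L=1$. For a deterministic system, $L\le\|\mathcal K\|$, and $\sigma$ measures how far the span of $\mathcal D$ is from being invariant (compare the residuals of [18]).

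Put $D=\mathbf K_{\mathcal D}-B$ and $r=r_{\mathbf K_{\mathcal D}}$. Since $r_B=r+D^*u$ and $\mathbb E_\rho[ur^*]=0$,
$$\mathbb E_\rho[r_Br_B^*]=\mathbb E_\rho[rr^*]+D^*D. \tag{1}$$
Consequently,
$$\max\{\sigma,\|D\|\}\le\sigma(B)\le\sigma+\|D\|. \tag{2}$$

The *Christoffel measure* is the probability measure $d\mu=K^{-1}|u|^2d\rho$. Under $\mu$ we have $u\neq0$ almost surely, so we may define
$$\xi=u/|u|,\qquad z=r_B/|u| .$$
Changing measure gives
$$K\,\mathbb E_\mu[\xi\xi^*]=I,\qquad K\,\mathbb E_\mu[\xi z^*]=D,\qquad K\,\mathbb E_\mu[zz^*]\preceq\sigma(B)^2I. \tag{3}$$
Taking the trace of the last relation gives $\mathbb E_\mu|z|^2\le\sigma(B)^2$.

### 2.2. Two-Round EDMD

The inputs are an even budget $M=2n$, a failure probability $\delta\in(0,1)$, and a guess $B$, which may be zero. Set
$$\ell=\log(8K^2/\delta).$$

#### 2.2.1. Choosing the Initial Conditions

For a matrix $S\succeq0$ with $\operatorname{tr}S=1$, let
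$$p_S(\xi)=\tfrac12\big(1+K\xi^*S\xi\big)\in[\tfrac12,K].$$
By (3), $p_S$ is a probability density with respect to $\mu$. The corresponding density with respect to $\rho$ is
$$q_S(x)=\frac{|\Psi(x)|^2}{2K}+\frac{\Psi(x)S\Psi(x)^*}{2}.$$
For $\lambda\ge0$ and $p>0$, define the damping factor
$$h_\lambda(z,p)=\frac{|z|^2}{|z|^2+\lambda p}\quad(z\ne0),\qquad h_\lambda(0,p)=0.$$
It lies in $[0,1]$, is convex in $p$, and is a nonincreasing function of the product $\lambda p$.

In the **first round**, draw $n$ independent initial conditions from $\mu$, simulate them, and form $(\xi_t,z_t)$ for $t=1,\dots,n$. For each $\lambda\in\{0\}\cup\{2^j:j\in\mathbb Z\}$, start from $H_0=0$ and compute
$$S_t=\frac{e^{H_{t-1}}}{\operatorname{tr}e^{H_{t-1}}},\qquad
H_t=H_{t-1}+h_\lambda\big(z_t,p_{S_t}(\xi_t)\big)\,\xi_t\xi_t^* . \tag{4}$$
The same data are used for every $\lambda$. Write $\bar S(\lambda)=n^{-1}\sum_tS_t$, and call $\lambda$ *accepted* if $\|H_n(\lambda)\|\le2\ell$. Let $\hat\lambda$ be the smallest accepted value, and put $\hat S=\bar S(\hat\lambda)$.

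This value exists. Since $\frac12\le p_S\le K$, we have $H_n(\lambda)\to0$ as $\lambda\to\infty$ and $H_n(\lambda)\to H_n(0)$ as $\lambda\to0$. Thus all large values are accepted, and either $0$ is accepted or all small values are rejected.

#### 2.2.2. Approximating the Koopman Operator

In the **second round**, draw $n$ new independent initial conditions from $q_{\hat S}\,d\rho$ and simulate them. Give each new pair the weight
$$w=\frac{1-h_{\hat\lambda}(z,p_{\hat S}(\xi))}{q_{\hat S}(x)}.$$
For $\hat\lambda>0$ this equals $\big(q_{\hat S}(x)+|r_B|^2/(K\hat\lambda)\big)^{-1}$. It is the usual importance weight, reduced when the residual is unusually large. Using only the pairs of the second round, form
$$G=\frac1n\sum_{m=1}^n w_m\Psi(x_m)^*\Psi(x_m),\qquad
A=\frac1n\sum_{m=1}^n w_m\Psi(x_m)^*\Psi(y_m),$$
and return
$$\mathbf K_M=G^+A. \tag{5}$$
This is the EDMD formula with nonnegative weights. Neither $L$ nor $\sigma(B)$ is an input.

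### 2.3. Convergence of the Two-Round Algorithm to a Galerkin Method

**Theorem 1.** *Let the measure, dictionary and dynamics be as in Sec. 2.1, let $B$ be any fixed matrix, and let $M=2n\ge128K\ell$. With probability at least $1-\delta$, the matrix $G$ is invertible and*
$$\|\mathbf K_M-\mathbf K_{\mathcal D}\|\le28\,\sigma(B)\sqrt{\frac{K\ell}{n}}\le40\,\sigma(B)\sqrt{\frac{K\log(8K^2/\delta)}{M}} .$$
*In particular, if $B=0$ and $\rho$ is invariant, the bound holds with $\sigma(B)=1$.*

Both the bias and the variance of the second round will be controlled by the matrix
$$W(\lambda)=\mathbb E_\mu\big[h_\lambda\big(z,p_{\bar S(\lambda)}(\xi)\big)\,\xi\xi^*\big],$$
where the expectation is over a fresh pair and $\bar S(\lambda)$ is held fixed. We first show that the first round makes $\hat\lambda$ and $W(\hat\lambda)$ small simultaneously.

#### 2.3.1. The First Round

**Lemma 1.** *With probability at least $1-(K^2+K+1)e^{-\ell}$,*
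$$\hat\lambda\le\frac{8n\,\sigma(B)^2}{K\ell}\qquad\text{and}\qquad\|W(\hat\lambda)\|\le\frac{5\ell}{n}. \tag{6}$$

*Proof.* If $\sigma(B)=0$, then $z=0$ almost surely, so $\hat\lambda=0$ and $W=0$. Assume that $\sigma(B)>0$. We write $h_t$ for the damping factor in (4), and $c_0=1-e^{-1}$.

*Step 1: a value of the right size is accepted.* Let $\lambda$ be the power of two in $[\lambda_*,2\lambda_*)$, where $\lambda_*=4n\sigma(B)^2/(K\ell)$. By the Golden–Thompson inequality (A1),
$$\operatorname{tr}e^{H_t}\le\operatorname{tr}\big(e^{H_{t-1}}e^{h_t\xi_t\xi_t^*}\big)
=\big(1+(e^{h_t}-1)\,\xi_t^*S_t\xi_t\big)\operatorname{tr}e^{H_{t-1}} .$$
We have $e^{h_t}-1\le2h_t$. Moreover, $p_{S_t}(\xi_t)\ge\frac K2\,\xi_t^*S_t\xi_t$, so
$$h_t\,\xi_t^*S_t\xi_t\le\frac{|z_t|^2\,\xi_t^*S_t\xi_t}{\lambda\,p_{S_t}(\xi_t)}\le\frac{2|z_t|^2}{\lambda K}.$$
This cancellation is the reason for our choice of $p_S$. It gives
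$$\operatorname{tr}e^{H_n}\le K\prod_{t=1}^n\Big(1+\frac{4|z_t|^2}{\lambda K}\Big).$$
By independence and (3),
$$\mathbb E\operatorname{tr}e^{H_n}\le K\exp\big(4n\sigma(B)^2/(\lambda K)\big)\le Ke^{\ell}.$$
Markov's inequality shows that $\lambda$ is rejected with probability at most $Ke^{-\ell}$. If it is accepted, the first bound in (6) holds.

*Step 2: for a fixed $\lambda$, acceptance controls $W(\lambda)$.* Put $Z_t=h_t\xi_t\xi_t^*$, and let $\bar Z_t$ be its conditional expectation given the first $t-1$ pairs. Since $0\preceq Z_t\preceq I$, we have $e^{-Z_t}\preceq I-c_0Z_t$. Hence
$$\log\mathbb E_{t-1}e^{-Z_t}\preceq\log(I-c_0\bar Z_t)\preceq-c_0\bar Z_t .$$
By (A2), the process $\operatorname{tr}\exp\big(\sum_{s\le t}(c_0\bar Z_s-Z_s)\big)$ is a supermartingale with initial value $K$. Except with probability $Ke^{-\ell}$, therefore,
$$c_0\sum_{t=1}^n\bar Z_t\preceq H_n+\ell I .$$

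The matrix $S_t$ depends only on the first $t-1$ pairs, so $\bar Z_t=\mathbb E_\mu[h_\lambda(z,p_{S_t}(\xi))\xi\xi^*]$ with $S_t$ held fixed. The map $S\mapsto p_S$ is affine and $h_\lambda$ is convex in $p$. Thus $\sum_t\bar Z_t\succeq nW(\lambda)$. Outside the exceptional event, acceptance of $\lambda$ implies
$$\|W(\lambda)\|\le\frac{3\ell}{c_0n}\le\frac{5\ell}n .$$

*Step 3: Step 2 is needed for at most $K$ values.* For $s\ge0$, define the deterministic matrix
$$\Gamma(s)=\mathbb E_\mu[h_s(z,1)\,\xi\xi^*].$$
It is continuous and nonincreasing on $[0,\infty)$, and tends to zero at infinity. Since $p_S\ge\frac12$, we always have $W(\lambda)\preceq\Gamma(\lambda/2)$. If $\|\Gamma(0)\|\le5\ell/n$, the second bound in (6) is therefore automatic. Otherwise, choose $s_0>0$ and a unit vector $a$ such that
$$a^*\Gamma(s_0)a=\|\Gamma(s_0)\|=5\ell/n .$$
There are three ranges of $\lambda$.

- If $\lambda\ge2s_0$, then $\|W(\lambda)\|\le\|\Gamma(s_0)\|=5\ell/n$.

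- If $0\le\lambda\le s_0/K$, then $\lambda p_S\le s_0$, and so
$$a^*H_n(\lambda)a\ge Y:=\sum_{t=1}^n h_{s_0}(z_t,1)\,|a^*\xi_t|^2 .$$
The terms of $Y$ are independent and lie in $[0,1]$, and $\mathbb EY=5\ell$. Hence $\mathbb P(Y\le2\ell)\le e^{2\ell}\,\mathbb Ee^{-Y}\le e^{2\ell-5c_0\ell}\le e^{-\ell}$. When $Y>2\ell$, all values in this range are rejected.

- The deterministic interval $(s_0/K,2s_0)$ contains at most $K$ powers of two, because $2K\le2^K$. We apply Step 2 to each of them.

The failure probabilities add up to at most $(K+1+K^2)e^{-\ell}$. ∎

#### 2.3.2. The Second Round

*Proof of Theorem 1.* Condition on a first round that satisfies (6). Abbreviate
$$\lambda=\hat\lambda,\quad W=W(\hat\lambda),\quad p=p_{\hat S}(\xi),\quad h=h_\lambda(z,p),\quad\eta=\sqrt{K\ell/n}\le\tfrac18 .$$
Then (6) reads
$$\lambda\le8\sigma(B)^2/\eta^2,\qquad K\|W\|\le5\eta^2. \tag{7}$$
Since $q_{\hat S}=p|u|^2/K$ and $v^*=u^*B+r_B^*$, we have $A=GB+\hat D$. Here $G$ and $\hat D$ are the averages of $n$ independent copies of
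$$U=\frac{K(1-h)}{p}\,\xi\xi^*\qquad\text{and}\qquad V=\frac{K(1-h)}{p}\,\xi z^*,$$
respectively. Expectations in this round are given by $\mathbb E[\,\cdot\,]=\mathbb E_\mu[\,p\;\cdot\,]$.

We begin with the biases. By (3),
$$\mathbb EU=I-KW,\qquad \mathbb EV=D-K\,\mathbb E_\mu[h\,\xi z^*].$$
For unit vectors $a,b$, the Cauchy–Schwarz inequality and $h^2\le h$ give
$$K\big|\mathbb E_\mu[h\,a^*\xi\,z^*b]\big|\le\big(Ka^*Wa\big)^{1/2}\big(K\,\mathbb E_\mu|z^*b|^2\big)^{1/2}.$$
It follows from (3) and (7) that
$$\|\mathbb EU-I\|\le5\eta^2,\qquad\|\mathbb EV-D\|\le\sqrt5\,\eta\,\sigma(B). \tag{8}$$

Next we bound the fluctuations. The identity $(1-h)|z|^2=\lambda ph$ holds for all $z$ and all $\lambda\ge0$. It implies
$$\|V\|^2=\frac{K^2\lambda\,h(1-h)}{p}\le\frac{K^2\lambda}{2},$$
and hence $\|V\|\le2K\sigma(B)/\eta$. Because $VV^*=\|V\|^2\xi\xi^*$, it also implies
$$\mathbb E[VV^*]=K^2\lambda\,\mathbb E_\mu[h(1-h)\xi\xi^*]\preceq K^2\lambda W\preceq40K\sigma(B)^2I .$$
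The other second moment is bounded by (3) and $p\ge\frac12$:
$$\mathbb E[V^*V]=K^2\,\mathbb E_\mu\Big[\frac{(1-h)^2}{p}zz^*\Big]\preceq2K\sigma(B)^2I .$$
Similarly, $0\preceq U\preceq2KI$ and $\mathbb EU^2\preceq2K\,\mathbb EU\preceq2KI$.

Apply the matrix Bernstein inequality (A3) to $U$ and to $V$, and add the biases (8). Except with probability $4Ke^{-\ell}$,
$$\|G-I\|\le2\eta+\big(\tfrac83+5\big)\eta^2\le3\eta,$$
$$\|\hat D-D\|\le\big(\sqrt{80}+\tfrac83+\sqrt5\big)\eta\,\sigma(B)\le14\eta\,\sigma(B).$$
In particular, $G$ is invertible and $\|G^{-1}\|\le8/5$. Finally,
$$\mathbf K_M-\mathbf K_{\mathcal D}=G^{-1}\big((\hat D-D)+(I-G)D\big),$$
and $\|D\|\le\sigma(B)$ by (2). The error is therefore at most $\frac85(14+3)\eta\,\sigma(B)\le28\eta\,\sigma(B)$. The total failure probability is at most $(K^2+5K+1)e^{-\ell}\le\delta$. ∎

### 2.4. Relationship with One-Round Methods

Suppose that $L\le1$ and $\kappa<\infty$. Applying (A3) to $uu^*$ and $uv^*$ shows that standard EDMD reaches accuracy $\varepsilon\le1$ with $O(\kappa\ell/\varepsilon^2)$ pairs. Theorem 1 replaces $\kappa$ by its smallest possible value, $K$. Every dictionary thus obtains the guarantee that standard EDMD has for Fourier modes.

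Christoffel sampling corresponds to $p=1$ and $h=0$. It controls $\mathbb E[V^*V]$, but $\mathbb E[VV^*]=K^2\mathbb E_\mu[|z|^2\xi\xi^*]$ can be of order $K^2$. The following consequence of known results turns out to be the best that one round can achieve.

**Proposition 1.** *There is an absolute constant $C$ such that, from $M\ge C\log(2/\delta)$ pairs with initial conditions drawn independently from $\mu$, one can estimate $\mathbf K_{\mathcal D}$ with error at most*
$$CL\sqrt{\big(K^2+K\log(2/\delta)\big)/M}$$
*with probability at least $1-\delta$.*

*Proof.* Take $B=0$, and regard $X=K\xi z^*$ as a vector in $\mathbb R^{2K^2}$ with the Frobenius norm. By (3), its mean is $\mathbf K_{\mathcal D}$ and $\mathbb E_\mu\|X\|_F^2\le K^2L^2$. If $\|T\|_F=1$, then
$$\mathbb E_\mu|\operatorname{tr}(T^*X)|^2\le K^2\,\mathbb E_\mu|Tz|^2\le KL^2 .$$
The covariance of $X$ thus has trace at most $K^2L^2$ and norm at most $KL^2$. Now apply (A4) and $\|\cdot\|\le\|\cdot\|_F$. ∎

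## 3. The Role of the Dictionary

Theorem 1 holds for all dictionaries, but a well chosen one should need less data. We show that repeating the algorithm exploits near invariance automatically. We then let the dictionary grow.

### 3.1. Nearly Invariant Dictionaries

The bound of [8] is proportional to a fourth moment of the residual. The next result keeps this proportionality to the residual, and needs only its second moment $\sigma$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $M\ge CK\ell^2$, then a procedure with $O(\ell)$ rounds, at most $M$ pairs and no prior information about the dynamics returns a weighted EDMD matrix $\mathbf K_M$ such that*
$$\|\mathbf K_M-\mathbf K_{\mathcal D}\|\le C\sigma\sqrt{K\ell/M}$$
*with probability at least $1-\delta$.*

*Proof.* Set
$$J=\lceil3\ell/2\rceil,\qquad\delta'=\frac{\delta}{J+3},\qquad\ell'=\log(8K^2/\delta'),\qquad n_0=\lceil56^2K\ell'\rceil .$$
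Since $\ell\ge\log8$, we have $J+3\le e^\ell$, and so $\ell'\le2\ell$.

Draw $n_0$ initial conditions from $\mu$, and let $B_0$ be the weighted EDMD matrix with weights $K/|u|^2$. Its Gram matrix $G_0$ is an average of copies of $K\xi\xi^*$. By (A3), $\|G_0-I\|\le\frac12$ except with probability $\delta'$. In that case
$$B_0-\mathbf K_{\mathcal D}=G_0^{-1}R,$$
where $R$ is the average of $n_0$ independent copies of $K\xi r^*/|u|$. By (3) with $B=\mathbf K_{\mathcal D}$, these copies are centered, and
$$\mathbb E\|R\|_F^2\le K^2\sigma^2/n_0\le K\sigma^2/4 .$$
By Markov's inequality, except with a further probability $\delta'$,
$$\|B_0-\mathbf K_{\mathcal D}\|\le\sigma\sqrt{K/\delta'}\le\sigma e^{\ell'/2}\le\sigma e^{\ell}.$$

For $j=1,\dots,J$, obtain $B_j$ by running the two-round algorithm on fresh data, with guess $B_{j-1}$, $n=n_0$ and failure probability $\delta'$. Put $e_j=\|B_j-\mathbf K_{\mathcal D}\|$. Theorem 1, applied conditionally on the past, together with (2) gives $e_j\le(\sigma+e_{j-1})/2$. Hence
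$$e_J\le\sigma+2^{-J}e^\ell\sigma\le2\sigma,\qquad\sigma(B_J)\le3\sigma .$$

These steps use $(2J+1)n_0\le M/2$ pairs if $C$ is large enough. A final run with guess $B_J$, $n=\lfloor M/4\rfloor$ and failure probability $\delta'$ has error at most $84\sigma\sqrt{K\ell'/n}$. There are $J+3$ exceptional events, each of probability at most $\delta'$. ∎

### 3.2. Growing Dictionaries and Eigenvalues

**Corollary 1.** *Let $\mathcal D_j$ be dictionaries of strictly increasing sizes $K_j\ge2$ whose constants $L$ are bounded. Let $M_j$ be even, with*
$$M_j/(K_j\log K_j)\to\infty .$$
*Then the two-round algorithm with $B=0$ and $\delta=K_j^{-2}$ satisfies $\|\mathbf K_{M_j}-\mathbf K_{\mathcal D_j}\|\to0$ almost surely.*

*Proof.* Here $\ell=\log(8K_j^4)$, and the failure probabilities are summable. Apply Theorem 1 and the Borel–Cantelli lemma. ∎

Suppose in addition that $\mathcal K$ is bounded on $L^2(\rho)$ and that the orthogonal projections $P_j$ onto the spans of the $\mathcal D_j$ converge strongly to the identity. Then $P_j\mathcal KP_j\to\mathcal K$ strongly, as in [3]. The computed operators, composed with $P_j$, therefore converge strongly to $\mathcal K$ almost surely.

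An operator norm error of $\varepsilon$ also has spectral consequences. For every $\zeta\in\mathbb C$, the smallest singular values of $\zeta I-\mathbf K_M$ and $\zeta I-\mathbf K_{\mathcal D}$ differ by at most $\varepsilon$. For a Markov process that is reversible with respect to $\rho$, the matrix $\mathbf K_{\mathcal D}$ is Hermitian. By Weyl's inequality, all $K$ of its ordered eigenvalues are then within $\varepsilon$ of those of $(\mathbf K_M+\mathbf K_M^*)/2$.

## 4. Deterministic Data and the Number of Snapshots

We now show that the bounds of Sec. 2 cannot be improved, even for deterministic, invertible, measure preserving systems.

A *scheme* with budget $M$ knows $\rho$ and $\mathcal D$. It chooses each $x_m$ from the earlier pairs and its own random numbers, and after $M$ simulations it returns an arbitrary matrix. It is a *one-round* scheme if $x_1,\dots,x_M$ depend only on its random numbers. It *succeeds* on a system if its error is at most $\varepsilon$ with probability at least $1-\delta$.

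In this section $\rho$ is Lebesgue measure on $[0,1)$. An *Ulam dictionary* consists of the functions $\psi_i=|I_i|^{-1/2}\mathbf 1_{I_i}$, for a partition of $[0,1)$ into $K$ intervals, which we call cells. The systems are interval exchange maps, that is, bijections that are translations on each of finitely many subintervals. All of them have $L=1$.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following statements hold for $K\ge2$, $0<\varepsilon\le1/16$ and $0<\delta\le1/20$.*

*(a) Let $0<\sigma_0\le1$ and $\varepsilon\le\sigma_0^2/16$. For some Ulam dictionary, every scheme that succeeds on all interval exchanges with $\sigma\le\sigma_0$ has*
$$M\ge c\,\sigma_0^2K\log(K/\delta)/\varepsilon^2 .$$

*(b) For some Ulam dictionary, every one-round scheme that succeeds on all interval exchanges has $M\ge cK^2/\varepsilon^2$.*

*(c) For every $M$ there is an Ulam dictionary for which no scheme with initial conditions drawn independently from $\rho$ succeeds on all interval exchanges.*

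Table 1 follows from Theorem 1, Proposition 1 and Theorem 3 with $\sigma_0=1$. Part (a) also shows that, in its range of $\varepsilon$, Theorem 2 is optimal apart from the initial cost $K\ell^2$.

### 4.1. From Maps to Markov Chains

A deterministic simulation returns an exact point, which might reveal more than the label of a cell. We first rule this out.

Suppose that the cells have rational lengths. A *plan* is a nonnegative rational matrix $(\pi_{ij})$ whose $i$-th row and $i$-th column both sum to $|I_i|$. An interval exchange *realizes* the plan if $|I_i\cap F^{-1}I_j|=\pi_{ij}$ for all $i,j$. Its Galerkin matrix then has the entries
$$\pi_{ij}\big/\sqrt{|I_i||I_j|}. \tag{9}$$
In the *cell experiment* for a plan, a query names a cell $i$, and the answer is $j$ with probability $\pi_{ij}/|I_i|$, independently of the past.

**Lemma 2.** *Suppose that a scheme with budget $M$ succeeds on every interval exchange realizing a plan from a given finite family. Then there is a scheme for the cell experiment, with budget $M$, that estimates (9) to within $\varepsilon$ with probability at least $1-2\delta$ for every plan in the family. If the first scheme has one round, so does the second.*

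*Proof.* Choose $N$ so that all $N\pi_{ij}$ in the family are integers and $N|I_i|>M$ for all $i$. Cut $[0,1)$ into $N$ equal tiles. For a given plan, choose $F$ uniformly among the maps that permute the tiles by translations and realize the plan.

Suppose that $n_{ij}$ tiles of $I_i$ have so far been observed to map into $I_j$, and put $n_i=\sum_jn_{ij}$. By symmetry, a new tile of $I_i$ maps into $I_j$ with conditional probability
$$\frac{N\pi_{ij}-n_{ij}}{N|I_i|-n_i}.$$
Given $j$, its image is uniform among the tiles of $I_j$ not yet observed as images. The displayed law of $j$ is within total variation distance $n_i/(N|I_i|)$ of the law $\pi_{ij}/|I_i|$.

The new scheme runs the old one. When a point of $I_i$ is requested, it queries cell $i$ and receives $j$. If the point lies in a new tile, it assigns to that tile a uniformly chosen unused tile of $I_j$. Otherwise it ignores $j$ and keeps the earlier assignment. It then reports the translated point.

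The two runs can be coupled to agree except with probability $M^2/(N\min_i|I_i|)$. This is at most $\delta$ for large $N$. ∎

### 4.2. An Example with Many Weak Exchanges

*Proof of Theorem 3(a).* Take $K$ equal cells, and group them into $k=\lfloor K/2\rfloor$ pairs. Any remaining cell is mapped to itself. Choose rational numbers
$$b\in[\sigma_0^2/8,\sigma_0^2/6],\qquad\tau\in(\varepsilon/2,\varepsilon],$$
so that $\tau\le b/2$. For $\theta\in\{\pm1\}^k$, let the two cells of pair $i$ exchange the fraction
$$\beta_i=b+\theta_i\tau\in[b/2,\ \sigma_0^2/4]$$
of their mass, and retain the rest. The Galerkin matrix is block diagonal, with blocks
$$\begin{pmatrix}1-\beta_i&\beta_i\\ \beta_i&1-\beta_i\end{pmatrix}.$$
By (1) with $B=0$,
$$\sigma^2=\|I-\mathbf K_{\mathcal D}^*\mathbf K_{\mathcal D}\|=\max_i4\beta_i(1-\beta_i)\le\sigma_0^2 .$$
Distinct values of $\theta$ give matrices at distance $4\tau>2\varepsilon$. By Lemma 2, a successful scheme therefore yields an estimator $\hat\theta$ for the cell experiment with $\mathbb P_\theta(\hat\theta=\theta)\ge1-2\delta$ for every $\theta$.

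Let $\theta^i$ be $\theta$ with its $i$-th sign reversed, and let $T_i$ count the queries to pair $i$. The answers under $\theta^i$ and $\theta$ have different laws only for these queries. For each of them, the relative entropy is at most the $\chi^2$ divergence, and hence at most
$$\frac{4\tau^2}{(b/2)(3/4)}\le d_0:=\frac{86\,\varepsilon^2}{\sigma_0^2}.$$
Applying (A5) to the event $\{\hat\theta=\theta^i\}$ gives
$$d_0\,\mathbb E_{\theta^i}T_i\ge\frac9{10}\log\frac1{\mathbb P_\theta(\hat\theta=\theta^i)}-\log2 .$$

These events are disjoint, so $\sum_i\mathbb P_\theta(\hat\theta=\theta^i)\le2\delta$. Sum over $i$, use the convexity of $-\log$, and average over $\theta$. Since $\theta\mapsto\theta^i$ is a bijection and $\sum_iT_i\le M$, we obtain
$$d_0M\ge k\Big(\frac9{10}\log\frac k{2\delta}-\log2\Big)\ge\frac k2\log\frac k{2\delta}\ge\frac K{12}\log\frac K\delta .$$
The last two steps use $k/(2\delta)\ge10$, $k\ge K/3$ and $K/\delta\ge40$. ∎

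### 4.3. An Example with a Hidden Source

In this example, one pair of large cells feeds all of the small cells. A one-round scheme cannot know which pair it is until its budget has been spent.

*Proof of Theorem 3(b).* For $K<48$, the claim follows from (a) after decreasing $c$. Let $K\ge48$ and $k=\lfloor K/4\rfloor\ge12$. Take $2k$ large cells $I_i^\pm$ of length $\alpha$ and $2k$ small cells $C_j^\pm$ of length $\alpha/k$, where $1\le i,j\le k$. The remaining $K-4k$ cells have length $\alpha$, and $\alpha$ is the rational number that makes the total length one.

Choose a rational $\gamma\in[3\varepsilon,4\varepsilon]$. For $i\in\{1,\dots,k\}$ and $\theta\in\{\pm1\}^k$, define a plan by
$$\pi(I_i^s,C_j^t)=\frac{\alpha}{2k}(1+st\theta_j\gamma),\qquad
\pi(C_j^t,I_i^s)=\frac{\alpha}{2k}$$
for all $j$ and all signs $s,t$. Every other cell is mapped to itself. Summing over $(j,t)$ gives $\alpha$, and summing over $s$ gives $\alpha/k$, as required. Pass to the cell experiment by Lemma 2.

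The queries are made in advance, so their law does not depend on the plan. There is thus an index $i$ for which the expected number of queries to $I_i^+$ and $I_i^-$ together is at most $M/k$. Fix this $i$.

By (9), the Galerkin entry in position $(I_i^+,C_j^t)$ is $(1+t\theta_j\gamma)/(2\sqrt k)$. If $\theta$ and $\theta'$ differ in $d$ coordinates, this row alone shows that their Galerkin matrices are at distance at least $\gamma\sqrt{2d/k}$.

Let $\hat\theta$ index a Galerkin matrix closest to the output of the scheme. When the error is at most $\varepsilon$, the matrices for $\hat\theta$ and $\theta$ are within $2\varepsilon$ of each other. The number of wrong signs is then at most $2k\varepsilon^2/\gamma^2\le k/4$. Hence the event
$$E=\{\hat\theta\text{ and }\theta\text{ differ in at most }k/4\text{ coordinates}\}$$
has probability at least $9/10$ when $\theta$ is uniformly distributed.

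Compare this with the experiment in which $\theta$ is still uniform, but the answers are generated with $\gamma=0$. There $\hat\theta$ is independent of $\theta$, so Hoeffding's inequality bounds the probability of $E$ by $e^{-k/8}$. The answers in the two experiments have different laws only for queries to $I_i^\pm$. Each such query contributes relative entropy at most $\gamma^2$, which is the $\chi^2$ divergence. By (A5),
$$\frac{\gamma^2M}{k}\ge\frac9{10}\cdot\frac k8-\log2\ge\frac k{20}.$$
Therefore $M\ge k^2/(320\varepsilon^2)\ge K^2/(8000\varepsilon^2)$. ∎

### 4.4. An Example with a Rarely Visited Cell

*Proof of Theorem 3(c).* Let $I_1$ have a small length $\alpha$. Compare the identity with the map that exchanges $I_1$ with a subinterval of another cell. The $(1,1)$ entries of their Galerkin matrices are $1$ and $0$, so no output is within $\varepsilon$ of both.

The two maps generate the same data except with probability $2M\alpha$. Success on both would imply $2(1-\delta)\le1+2M\alpha$, which is false for small $\alpha$. ∎

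## 5. Conclusions

We have determined, up to absolute constants, the worst case number of snapshot pairs needed to approximate the Galerkin matrix of the Koopman operator in operator norm. Sampling from $\rho$ admits no bound that is uniform over dictionaries. The best design fixed in advance has a cost quadratic in $K$. One revision of the design reduces this to $K\log K$, and further revisions do not improve the worst case. The optimal estimator is a weighted form of EDMD, and it applies to deterministic and stochastic data alike.

The method requires a simulator that can be started at chosen states, together with the ability to orthonormalize the dictionary and sample the densities $q_S$. We have counted simulations and have not optimized the arithmetic cost of (4). The lower bounds use discontinuous maps, so they do not exclude faster rates under smoothness assumptions. Finally, as in [1], our target is the Galerkin matrix. How well its spectrum reflects that of $\mathcal K$ is a separate question.

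## Appendix A. Standard Inequalities

**(A1) Golden–Thompson** (see [19]). For Hermitian $H$ and $Z$, $\operatorname{tr}e^{H+Z}\le\operatorname{tr}(e^He^Z)$.

**(A2) Lieb's inequality** [19, Corollary 3.3]. For a fixed Hermitian $H$ and a bounded random Hermitian $X$,
$$\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp\big(H+\log\mathbb Ee^X\big).$$
We also use that $\log$ and $\operatorname{tr}\exp$ are monotone in the semidefinite order.

**(A3) Matrix Bernstein** [20, Corollary 6.2.1]. Let $X$ be a random $K\times K$ matrix with $\|X\|\le R$ and $\max\{\|\mathbb EXX^*\|,\|\mathbb EX^*X\|\}\le m_2$. For any $\ell>0$, the average $\bar X$ of $n$ independent copies satisfies
$$\|\bar X-\mathbb EX\|\le\sqrt{\frac{2m_2\ell}n}+\frac{4R\ell}{3n}$$
except with probability $2Ke^{-\ell}$.

**(A4) Lugosi–Mendelson** [21, Theorem 1]. There is an absolute constant $C$ such that, for each $\delta\in(0,1)$ and $M\ge C\log(2/\delta)$, some estimator has the following property. Given $M$ independent copies of a real random vector with covariance $\Sigma$, it estimates the mean with Euclidean error at most
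$$C\Big(\sqrt{\operatorname{tr}\Sigma/M}+\sqrt{\|\Sigma\|\log(2/\delta)/M}\Big)$$
with probability at least $1-\delta$.

**(A5) Change of measure** (see [22, Chapters 14–15]). For probability measures $P,Q$ and any event $E$,
$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2 .$$
Suppose that $P$ and $Q$ are the laws of a complete run of one scheme, including its random numbers, in two cell experiments with answer laws $P_i$ and $Q_i$. Then
$$\mathrm{KL}(P\|Q)=\sum_i\mathbb E_P[\text{number of queries to cell }i]\;\mathrm{KL}(P_i\|Q_i).$$
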